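\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
{\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{Short Proofs of the Arity Bounds for Piecewise Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maxima of at most $n+1$ affine-linear functions span the space of piecewise
linear functions on $\R^n$, whereas maxima of at most $n$ such functions do not
even yield $\max(0,x_1,\dots,x_n)$. We give short, self-contained proofs of both
facts. The first is obtained, with integer coefficients and with arguments taken
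from the pieces of the given function, by expanding the indicator function of
the epigraph in step functions. The second, conjectured by Wang and Sun, is
proved in a few lines without polytopes or induction on the dimension: a
suitable iterated difference turns any linear combination of maxima with at
most $n$ arguments into a constant, but it leaves $\max(0,x_1,\dots,x_n)$ with
a kink at the origin.
\end{abstract}

\section{Introduction}

A neural network with the activation function $x\mapsto\max(0,x)$ alternates
between affine-linear maps and maxima, so the function it computes is piecewise
linear. Conversely, one can build a network for a given piecewise linear
function by writing the function as a linear combination of maxima of
affine-linear functions and computing these maxima in parallel~\cite{ABMM18}.
This leads to the question of how many arguments the maxima must have.

Wang and Sun~\cite{WS05} showed that $n+1$ arguments suffice on $\R^n$. Koutschan,
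Moser, Ponomarchuk and Schicho~\cite{KMPS23} obtained a representation with
integer coefficients whose arguments are pieces of the function. They start from
the max-min representation~\cite{Ovc02} and shorten the maxima by means of affine
dependencies. Geometric proofs of the bound are given in~\cite{HBDS23,BBH25}.

Wang and Sun also conjectured that $n$ arguments are not enough, and proposed
$\max(0,x_1,\dots,x_n)$ as a witness. This was confirmed by Hertrich, Basu,
Di~Summa and Skutella~\cite{HBDS23}, using polyhedral complexes, and
independently in~\cite{KMPS23}. The latter proof removes the constant terms,
translates the problem into one about Minkowski sums of polytopes, and compares
opposite faces in an induction on the dimension; the same comparison is used
in~\cite[Lemma~4]{BHR26}. A third proof is contained in~\cite{KPS24}, where the
minimal number of arguments for an arbitrary function is determined from the
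jumps of its gradient along flags of affine subspaces.

Our main contribution is a much shorter proof of this lower bound. Its closest
relative is a weaker result of Lu~\cite{Lu21}: maxima of at most $n-1$ arguments
cannot represent $\max(0,1-\|x\|_\infty)$. Lu observes that each such maximum is
periodic, and removes the summands one by one by taking differences, an argument
that he attributes to F.~Petrov. The contradiction then comes from
integrability. We borrow the idea of taking differences and change two things.
First, a difference only has to make a summand constant rather than zero, which
allows $n$ arguments. Second, we replace integrability by a direct evaluation of
the iterated difference of $\max(0,x_1,\dots,x_n)$ on the diagonal.

The sections are arranged as follows. In Section~\ref{sec:ub} we derive the upper
bound, in the refined form of~\cite{KMPS23}, from a classical lemma on hyperplane
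arrangements, whose proof we include. In Section~\ref{sec:alg} we turn this proof
into an algorithm. Section~\ref{sec:lb} contains the lower bound and can be read
on its own. None of the proofs depends on a cited result.

\section{An Upper Bound from Step Functions}
\label{sec:ub}

We call $f\colon\R^n\to\R$ \emph{piecewise linear} if it is continuous and there
are affine-linear functions $g_1,\dots,g_r$ such that
\begin{equation}\label{eq:pl}
  f(x)\in\{g_1(x),\dots,g_r(x)\}\quad\text{for all }x\in\R^n .
\end{equation}
Following~\cite{KMPS23}, an affine-linear function that equals $f$ on a non-empty
open set is a \emph{constituent} of~$f$. We may assume that all $g_i$ are
constituents. Indeed, the others agree with $f$ only on a nowhere dense set, so
after deleting them \eqref{eq:pl} still holds on a dense set, and then everywhere
by continuity. We write $g'$ for the linear part of an affine-linear function~$g$.

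Let $\ell_1,\dots,\ell_r$ be affine-linear functions on a finite-dimensional real
affine space~$V$, none of them identically zero. A \emph{chamber} is a non-empty
set of the form $\{z\in V\mid \pm\ell_1(z)>0,\dots,\pm\ell_r(z)>0\}$ for some
choice of signs; it is open and convex. Let $h_i$ be the indicator function of
$\{\ell_i>0\}$, and let $h_S:=\prod_{i\in S}h_i$, with $h_\emptyset=1$. These
functions are constant on each chamber. The following lemma goes back to
Varchenko and Gelfand~\cite{VG87}, and the proof is the usual deletion and
restriction argument.

\begin{lem}\label{lem:vg}
Every function $\varphi$ from the set of chambers to $\Z$ is an integral linear
combination of those $h_S$ for which the linear parts $\ell_i'$, $i\in S$, are
linearly independent.
\end{lem}

\begin{proof}
We use induction on $r$, for all $V$ at once. If $r=0$, then $\varphi$ is a
multiple of~$h_\emptyset$. Let $r>0$, let $E$ be the zero set of $\ell_r$, and let
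$C$ denote a chamber of $\ell_1,\dots,\ell_{r-1}$. If no $C$ meets~$E$, then
$\ell_r$ does not change the chambers and the induction hypothesis applies.

Otherwise $E$ is a hyperplane. It cuts each $C$ that meets it into two chambers
$C^+$ and $C^-$, on which $\ell_r$ is positive and negative, respectively. The
non-empty sets $C\cap E$ are exactly the chambers of the restrictions of
$\ell_1,\dots,\ell_{r-1}$ to~$E$. The induction hypothesis on $E$, applied to
\[ \psi(C\cap E):=\varphi(C^+)-\varphi(C^-), \]
gives $\psi=\sum_S c_Sh_S$ with $c_S\in\Z$ and $S\subseteq\{1,\dots,r-1\}$. In each
term, the $\ell_i'$, $i\in S$, are linearly independent on $\ker\ell_r'$, so they
remain independent when $\ell_r'$ is added. The function
$\varphi-\sum_S c_Sh_{S\cup\{r\}}$ has the same value on $C^+$ and on $C^-$. Hence
it is a function on the chambers of $\ell_1,\dots,\ell_{r-1}$, and we apply the
induction hypothesis once more.
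\end{proof}

\begin{thm}\label{thm:ub}
For every piecewise linear function $f\colon\R^n\to\R$ there are constituents
$g_1,\dots,g_r$ and integers $c_S$ such that
\[ f=\sum_S c_S\max_{i\in S}g_i , \]
where $S$ runs over the non-empty sets for which the $g_i'$, $i\in S$, are affinely
independent. In particular, each maximum has at most $n+1$ arguments.
\end{thm}

\begin{proof}
Take constituents satisfying \eqref{eq:pl}, and put $\ell_i(x,t):=t-g_i(x)$ on
$V=\R^n\times\R$. Linear independence of the $\ell_i'$ means affine independence
of the~$g_i'$. By~\eqref{eq:pl}, the continuous function $t-f(x)$ has no zero in
any chamber, so its sign is constant on each of them. Writing $[\,\cdot\,]$ for the
truth value, $0$ or~$1$, of a condition, we get from Lemma~\ref{lem:vg}
\[
  \bigl[t>f(x)\bigr]
  =c_\emptyset+\sum_{S\ne\emptyset}c_S\Bigl[t>\max_{i\in S}g_i(x)\Bigr]
  \quad\text{for }t\notin\{g_1(x),\dots,g_r(x)\},
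\]
with sets $S$ and coefficients $c_S$ as required. Fix $x$, so that both sides are
step functions of~$t$. Multiply the size of each jump by its position and add up.
The left side gives $f(x)$, and the right side gives
$\sum_{S\ne\emptyset}c_S\max_{i\in S}g_i(x)$.
\end{proof}

\section{Computing the Representation}
\label{sec:alg}

Algorithm~\ref{alg:expand} carries out the proof of Lemma~\ref{lem:vg}. A function
on chambers is stored as a table indexed by sign vectors. Whether a sign vector
belongs to a chamber, and whether this chamber meets~$E$, are questions of linear
feasibility. The recursion terminates because $r$ decreases in every call.

To represent $f$, we fill in the table of $\varphi=[t>f(x)]$ by evaluating at one
point of each chamber, and we run the algorithm. In its output we drop the
constant term and replace every other monomial $h_S$ by $\max_{i\in S}g_i$.

\begin{algorithm}[ht]
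\caption{expand (Lemma~\ref{lem:vg})}
\label{alg:expand}
\KwInput{$V$; $\ell_1,\dots,\ell_r$; an integer-valued function $\varphi$ on the chambers}
\KwOutput{a polynomial in $h_1,\dots,h_r$ that represents $\varphi$}
\If{$r=0$}{\Return{the constant $\varphi(V)$}}
$E:=\{\ell_r=0\}$; \ $p:=0$\;
\If{$E$ meets a chamber of $\ell_1,\dots,\ell_{r-1}$}{
  $\psi(C\cap E):=\varphi(C^+)-\varphi(C^-)$ for all such chambers $C$\;
  $p:=\mathrm{expand}(E;\ell_1|_E,\dots,\ell_{r-1}|_E;\psi)$\;
}
\Return{$p\,h_r+\mathrm{expand}(V;\ell_1,\dots,\ell_{r-1};\varphi-p\,h_r)$}
\end{algorithm}

\begin{exa}
Let $f(x)=\max(0,\min(x,1))$, with constituents $g_1=0$, $g_2=1$, $g_3=x$. The line
$t=x$ cuts the three chambers $t<0$, $0<t<1$ and $t>1$ of $\ell_1,\ell_2$. The jumps
of $\varphi$ across it are $0$, $1$ and $0$, so $p=h_1-h_2$. The remainder
$\varphi-p\,h_3$ equals~$h_2$. Hence $\varphi=h_1h_3-h_2h_3+h_2$, which translates into
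\[ f(x)=\max(0,x)-\max(1,x)+1 . \]
\end{exa}

\section{A Lower Bound from Finite Differences}
\label{sec:lb}

In this section $n\ge1$ and $f:=\max(0,x_1,\dots,x_n)$. For $v\in\R^n$ and
$g\colon\R^n\to\R$, let
\[ \Delta_vg(x):=g(x+v)-g(x). \]
The operators $\Delta_v$ are linear, commute with each other, and map constants to
zero. We call a vector \emph{positive} if it is non-zero and its first non-zero
coordinate is positive. A sum of positive vectors is positive, and if $v\ne0$,
then $v$ or $-v$ is positive.

\begin{lem}\label{lem:const}
If $m$ is a maximum of $k\le n$ affine-linear functions $g_1,\dots,g_k$ on $\R^n$,
then $\Delta_vm$ is constant for some positive vector~$v$.
\end{lem}

\begin{proof}
The system $g_1'(v)=\dots=g_k'(v)$ consists of $k-1<n$ homogeneous linear
equations, so it has a non-zero solution, and hence a positive one. Translation
by this $v$ adds the same number $g_1'(v)$ to all arguments of the maximum.
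\end{proof}

\begin{lem}\label{lem:kink}
If $v_1,\dots,v_s$ are positive vectors, then $F:=\Delta_{v_1}\cdots\Delta_{v_s}f$ is
not differentiable at the origin.
\end{lem}

\begin{proof}
For $S\subseteq\{1,\dots,s\}$, let $v_S:=\sum_{i\in S}v_i$, and let $\mu_S$ be the
largest coordinate of~$v_S$. Expanding the differences gives
$F(x)=\sum_S(-1)^{s-|S|}f(x+v_S)$, and therefore
\[ F(t,\dots,t)=\sum_S(-1)^{s-|S|}\max(0,t+\mu_S). \]
The summand for $S=\emptyset$ is $\pm\max(0,t)$, which has a kink at $t=0$. For every
other $S$ the vector $v_S$ is positive, so $\mu_S>0$ and the summand is
differentiable at $t=0$.
\end{proof}

\begin{thm}\label{thm:lb}
No real linear combination of maxima of at most $n$ affine-linear functions is
equal to $\max(0,x_1,\dots,x_n)$ on $\R^n$.
\end{thm}

\begin{proof}
Suppose that $f=\alpha_1m_1+\dots+\alpha_sm_s$ with such maxima~$m_i$. By
Lemma~\ref{lem:const} there are positive vectors $v_i$ such that $\Delta_{v_i}m_i$
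is constant. As its factors commute, the operator $\Delta_{v_1}\cdots\Delta_{v_s}$ maps
every $m_i$ to a constant. So it maps $f$ to a constant, contrary to
Lemma~\ref{lem:kink}.
\end{proof}

\begin{cor}\label{cor:indep}
Let $k\ge1$, and let $g_0,\dots,g_k$ be affine-linear functions on $\R^n$ with
affinely independent linear parts. Then $\max(g_0,\dots,g_k)$ is not in the span
of the maxima of at most $k$ affine-linear functions.
\end{cor}

\begin{proof}
The map $(g_1-g_0,\dots,g_k-g_0)\colon\R^n\to\R^k$ is onto, so it has an affine right
inverse~$A$. Composing a representation with $A$ and subtracting $g_0\circ A$ would
give a representation of $\max(0,y_1,\dots,y_k)$ that contradicts
Theorem~\ref{thm:lb}.
\end{proof}

\begin{exa}
Let $n=2$. The vectors $v_1=(1,0)$, $v_2=(0,1)$, $v_3=(1,1)$ are those of
Lemma~\ref{lem:const} for $\max(0,x_2)$, $\max(0,x_1)$ and $\max(x_1,x_2)$,
respectively. Thus $\Delta_{v_1}\Delta_{v_2}\Delta_{v_3}$ annihilates all linear
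combinations of these three functions. Applied to $\max(0,x_1,x_2)$, it gives
\[ F(t,t)=-\max(0,t)+2\max(0,t+1)-\max(0,t+2). \]
\end{exa}

\begin{rem}
The proof shows more than Theorem~\ref{thm:lb}. First, no representation exists
even in a neighborhood of the origin: we may shrink the $v_i$ until all $v_S$ lie
in the interior of that neighborhood, and then $F$ would be constant near the
origin. Second, the summands need not be maxima, since we only used that
$\Delta_{v_i}m_i$ is constant. For example, each $m_i$ may be a linear function
plus an arbitrary, possibly discontinuous, function of $n-1$ linear forms.
\end{rem}

\begin{rem}
Lemma~\ref{lem:const} is a known observation; compare \cite{Lu21} and
\cite[Lemma~III.3]{KPS24}. Our use of positive vectors is the standard
leading-term argument for a lexicographic order. In a similar way, differences
are used to discard polyhedra containing lines in the theory of generating
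functions of polyhedra~\cite{Bar08}.
\end{rem}

\section{Conclusion}

Theorems~\ref{thm:ub} and~\ref{thm:lb} together show that $n+1$ is the exact number
of arguments needed to represent all piecewise linear functions on $\R^n$ as linear
combinations of maxima. They recover Theorems~2.4 and~5.4 of~\cite{KMPS23} in
full, including the refinement to affinely independent linear parts, and
Corollary~\ref{cor:indep} covers Lemma~5.3 of that paper. The lower bound needs only
one underdetermined linear system per summand and the kink of $\max(0,t)$; constant
terms and real coefficients require no separate treatment.

The lower bound concerns maxima whose arguments are affine-linear. It does not
extend to a growing lower bound on the depth of networks, since two hidden layers
are now known to suffice for every piecewise linear function~\cite{BHR26}. We have
not tried to minimize the number of summands produced by
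Algorithm~\ref{alg:expand}.

\end{document}
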